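# THE EXACT RADIUS OF CONVERGENCE OF NEWTON'S METHOD FOR QUADRATIC OPERATORS ON A REAL HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x^\star$ be a zero of a quadratic operator $F$ on a real Hilbert space, with $F'(x^\star)$ invertible and $\|F'(x^\star)^{-1}F''(x^\star)\|\le2\gamma_0$. The classical radius of convergence of Newton's method is $1/(3\gamma_0)$. We prove that the best possible radius, in every dimension at least two, is $\rho/\gamma_0$, where $\rho=0.3590\ldots$ is the radius for the planar map $z-\bar z^2$ at the origin. Every operator for which the method fails at this distance contains a copy of that map. Under the $(\gamma_0,\gamma)$–condition in Hilbert space we obtain the radius $\rho/\sqrt{\gamma_0^2+16\gamma^2}$, which in these dimensions is asymptotically exact as $\gamma/\gamma_0\to0$. The main tool is a sharp inequality between three consecutive errors.

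*2020 Mathematics Subject Classification:* Primary 65J15; Secondary 47J25, 65H10.

*Key words and phrases:* Newton's method, Hilbert space, quadratic operator, radius of convergence, gamma–type condition, harmonic polynomial.

## 1. Introduction

We study how close a starting point must be to a solution $x^\star$ of

$$F(x)=0 \tag{1.1}$$

for Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\qquad(n\ge0) \tag{1.2}$$

to converge to it. Here $F$ maps an open subset $\mathcal D$ of a real Hilbert space $\mathcal X$ into a Banach space $\mathcal Y$, and $F'(x^\star)$ has a bounded inverse. Our main interest is in quadratic operators, that is, continuous polynomials of degree at most two [9]. Algebraic Riccati equations, power flow equations and the stationary Navier–Stokes equations are of this type.

If $F'(x^\star)^{-1}F'$ has Lipschitz constant $l$, then (1.2) converges on the open ball $U(x^\star,2/(3l))$. This is due to Rheinboldt [10] and to Traub and Woźniakowski [13]. Extensions to center–Lipschitz and majorant conditions are given in [2], [5], [14]. The radius is optimal in the Lipschitz class, because $x-\frac l2x|x|$ has a Newton cycle of period two on the boundary of the ball. That function, however, has no second derivative at the solution.

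Argyros and Hilout [1] introduced the $(\gamma_0,\gamma)$–condition, which bounds $F''(x^\star)$ through a constant $\gamma_0$ and $F'''$ through a separate constant $\gamma$. They take $\gamma_0\le\gamma$, but the condition makes sense without this restriction. For $\gamma=0$ it describes quadratic operators, and the results above all give the radius $1/(3\gamma_0)$. The separation of the two constants suggests the following question.

*What radius does $\gamma_0$ guarantee when it is the only source of nonlinearity, and which operator is the worst?*

The answer, given in Section 2, involves the map

$$Q(z)=z-\bar z^{2} \tag{1.3}$$

of the Euclidean plane $\mathbb C=\mathbb R^2$. Let $\rho$ be the radius of the largest open disc about $0$ from which Newton's method for $Q$ is well defined and converges to $0$. We show that $0.3590<\rho<0.3591$, and that $\rho/\gamma_0$ is the exact radius for $\gamma=0$ whenever $\dim\mathcal X\ge2$ (Theorem 2.8). The map $Q$ accounts for every failure at that distance (Theorem 2.9). For $\gamma>0$ we enclose the optimal radius between $\rho/\sqrt{\gamma_0^2+16\gamma^2}$ and $\rho/\gamma_0$. The lower bound exceeds the majorant radius when $\gamma\le\gamma_0/11$, but gives no improvement when $\gamma\ge\gamma_0$.

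Newton's method for two quadratic equations has been studied as a dynamical system in [3], [7], [8]. In particular, $Q$ is a real form of the system $(x-y^2,\ y-x^2)$ considered there. Newton's method for harmonic maps is treated in [12]. Hildebrand [6] determined the worst case of a single Newton step for self–concordant functions, and worst cases of several steps are computed in [11] for functions of one variable. Combining inequalities from consecutive steps with suitable multipliers, as we do, is in the spirit of performance estimation [4]. To our knowledge, neither the inequality of Theorem 2.6 nor the extremal property of $Q$ has appeared before.

## 2. Local convergence analysis in Hilbert space

We begin with the scalar functions that will take the place of a majorant. On $\Omega=[5,9]\times(4,9]$ define

$$\Delta(a,b)=6b+12-\Big(a+\frac ba-2\Big)^2,\qquad \Phi(a,b)=\frac{2b(b-4)^2}{\Delta(a,b)},$$

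with $\Phi=+\infty$ where $\Delta\le0$. Then $\Phi:\Omega\to(0,+\infty]$ is continuous. With

$$q=\frac ba,\qquad \kappa=a-q-2,$$

we have

$$\tfrac12\Delta(a,b)=b+4+\big(4q+2-\tfrac12\kappa^2\big). \tag{2.1}$$

We shall use the following rational values, truncated to three decimals.

| $(a,b)$ | $\Phi$ | $(a,b)$ | $\Phi$ | $(a,b)$ | $\Phi$ |
|---|---|---|---|---|---|
| $(5,\,9)$ | 10.474 | $(6,\,7)$ | 4.614 | $(7.62,\,5.8)$ | 6.180 |
| $(5,\,7.7)$ | 5.608 | $(7.755,\,5.4)$ | 7.613 | $(5,\,7.74)$ | 5.734 |
| $(7.7,\,5.605)$ | 6.697 | $(5.4,\,7.62)$ | 5.776 | $(7.74,\,5.73)$ | 7.820 |

**Lemma 2.1.** (a) *Let $(a,b),(a',b')\in\Omega$, where $a\le a'$ and either $b=b'$ or $5.6\le b\le b'$. If $\Phi(a',b')\le9$, then $\Phi(a,b)\le\Phi(a',b')$, with strict inequality unless the two pairs coincide.*

(b) *For $4<b\le9$ we have $\Phi(7.8,b)>9$ and $\Phi(7.759,b)>7.74$. For $4<b\le5$ we have $\Phi(7.75,b)>9$.*

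*Proof.* For $0<c\le9$, the function $J=2b(b-4)^2-c\,\Delta(a,b)$ has the sign of $\Phi(a,b)-c$. On $\Omega$ it is strictly increasing in $a$, since $a^2>b$. Its derivatives in $b$ are

$$J_b=2(b-4)(3b-4)-2c\Big(2+\frac2a-\frac b{a^2}\Big),\qquad J_{bb}=12b-32+\frac{2c}{a^2}>16 .$$

For $b\ge5.6$ we have $2/a-b/a^2\le1/b<0.2$, so $J_b>40.96-39.6>0$. Taking $c=\Phi(a',b')$ proves (a).

For fixed $a$ and $c$, the bound on $J_{bb}$ gives $J(b)\ge J(b_0)-J_b(b_0)^2/32$ for any $b_0\in(4,9]$. At $(a,b_0,c)=(7.8,\,5.6,\,9)$ we have $J>0.62$ and $|J_b|<2.01$. At $(7.759,\,5.38,\,7.74)$ we have $J>0.005$ and $|J_b|<0.07$. This proves the first two claims of (b). At $(7.75,\,5,\,9)$ we have $J>0.08$ and $J_b<0$, so the third follows by convexity. □

The function $\Phi$ describes Newton's method for $Q$ exactly.

**Lemma 2.2.** *Let $z_0,z_1,z_2$ denote consecutive Newton iterates for $Q$. If $(a,b)=(|z_0|^{-2},|z_1|^{-2})\in\Omega$, then $|z_2|^{-2}=\Phi(a,b)$. Every pair $(a,b)\in[5,7.8]\times[5,9]$ arises from some $z_0$.*

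*Proof.* The Newton equation is $z_{j+1}=\bar z_j(2\bar z_{j+1}-\bar z_j)$. For $0<|z_j|<1/2$ its unique solution is

$$z_{j+1}=-\frac{2+\zeta_j}{|z_j|^{-2}-4}\,z_j,\qquad \zeta_j=\frac{\bar z_j}{z_j^2}. \tag{2.2}$$

Put $s=z_0/z_1$. The Newton equation for $j=0$ gives $\zeta_1=s(2-s)$. Since $|s|^2=q$ and $|\zeta_1|^2=b$, we get $|2-s|^2=a$, and therefore $\operatorname{Re}s=(2-\kappa)/4$. Consequently

$$4\operatorname{Re}\zeta_1=4q+8\operatorname{Re}s\,(1-\operatorname{Re}s)=4q+2-\tfrac12\kappa^2 .$$

By (2.1), $|2+\zeta_1|^2=\frac12\Delta(a,b)$, and (2.2) gives the first assertion.

As $z_0$ runs over the circle $|z_0|^{-2}=a$, the point $\zeta_0$ runs over the circle of radius $\sqrt a$. By (2.2), $|z_1|^{-2}$ takes every value between $a(\sqrt a-2)^2$ and $a(\sqrt a+2)^2$. For $5\le a\le7.8$ the first number is less than $7.8\cdot0.8^2<5$, and the second exceeds $9$. □

Given $(t_0,t_1)\in[5,9]^2$, define

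$$t_{n+2}=\Phi(t_n,t_{n+1}), \tag{2.3}$$

stopping at the first $N\ge2$ for which $t_N\notin(5.6,9]$. We say that the pair $(t_0,t_1)$ *rises* if $t_N>9$, *falls* if $t_N\le5.6$, and is *trapped* if the sequence never stops. Since $\Phi(5,9)>9$, Lemma 2.1(a) shows that a pair rises whenever $t_j=9$ for some $j\ge1$.

**Lemma 2.3.** *Fix $b\in[5,9]$.*

(a) *The set of $a$ for which $(a,b)$ rises and the set for which it falls are both open in $[5,7.8]$.*

(b) *If $a\in[5,7.8]$ and $(a,b)$ does not rise, then $\rho\le a^{-1/2}$.*

*Moreover, $\rho\le7.755^{-1/2}<0.3591$.*

*Proof.* (a) Let $\{t_n\}$ belong to $(a,b)$ and stop at the index $N$. Let $\{t_n'\}$ belong to $(a',b)$, with $a'$ close to $a$. If $t_N>9$, then by continuity $(a',b)$ rises at or before the index $N$.

Suppose that $t_N\le5.6$. Then $5.6<t_j<9$ for $2\le j<N$, so $t_N'$ is defined and $t_N'<5.605$. If $t'_N\le5.6$, the pair falls. Otherwise we apply Lemma 2.1(a) three times. Since $\Phi(5,7.7)>5.605$, we must have $t_{N-1}'<7.7$. Hence $t_{N+1}'\le\Phi(7.7,5.605)<7$. Finally, either $t_{N+1}'\le5.6$, or $t_{N+2}'\le\Phi(6,7)<5.6$. Thus $(a',b)$ falls.

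(b) The pair $(7.8,b)$ rises by Lemma 2.1(b). As $[a,7.8]$ is connected, (a) provides $\alpha\in[a,7.8]$ for which $(\alpha,b)$ is trapped. By Lemma 2.2 there is a Newton sequence for $Q$ with $|z_0|^{-2}=\alpha$ and $5\le|z_n|^{-2}\le9$ for all $n$. It does not tend to $0$, so $\rho\le\alpha^{-1/2}\le a^{-1/2}$.

For the pair $(7.755,5.4)$, the table and Lemma 2.1(a) give $t_2<7.62$, $t_3<5.8$, $t_4<7$ and $t_5<5.6$, for as long as these terms are defined. This pair falls, and (b) applies. □

We now turn to general operators. Let $\gamma_0>0$ and $\gamma\ge0$, and set

$$\Gamma=\sqrt{\gamma_0^2+16\gamma^2},\qquad U=U\Big(x^\star,\frac1{2\Gamma}\Big).$$

**Definition 2.4** (cf. [1, Definition 2.1]). *The operator $F$ satisfies the $(\gamma_0,\gamma)$–condition at a solution $x^\star$ of (1.1) if $U\subseteq\mathcal D$, $F$ is three times Fréchet differentiable on $U$, $F'(x^\star)$ has a bounded inverse, and*

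$$\|F'(x^\star)^{-1}F''(x^\star)\|\le2\gamma_0,\qquad \|F'(x^\star)^{-1}F'''(x)\|\le\frac{6\gamma^2}{(1-\gamma\|x-x^\star\|)^4}\quad(x\in U).$$

The norms are those of multilinear maps. The second bound is imposed on $F'''(x)$, which is how it is used in the proofs of [1].

Assume this condition, and put $\beta=\gamma_0/\Gamma$ and $\delta=1-\beta^2=16\gamma^2/\Gamma^2$. Note that $\beta+\delta/2\le1$. For $\|u\|<1/2$ write

$$G(u)=\Gamma\,F'(x^\star)^{-1}F(x^\star+u/\Gamma)=u-B(u,u)+T(u),$$

where $B=-\frac12G''(0)$ is symmetric and $\|B\|\le\beta$. The remainder $T$ vanishes at $0$ together with $T'$ and $T''$. Since $\gamma/\Gamma\le1/4$,

$$\|T'''(u)\|\le\frac{6\delta}{16}\Big(\frac87\Big)^4\le\frac{2\delta}3 . \tag{2.4}$$

The points $u_n=\Gamma(x_n-x^\star)$ are the Newton iterates for $G$. We measure the error by

$$a_n=\|u_n\|^{-2}=\big(\Gamma\|x_n-x^\star\|\big)^{-2}\in(0,+\infty],$$

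so that $x_n\in U$ means $a_n>4$.

**Lemma 2.5.** *If $a_n>4$, then $x_{n+1}$ is defined and*

$$\|u_{n+1}\|\le\frac{\|u_n\|^2}{1-2\|u_n\|}. \tag{2.5}$$

*If in addition $a_{n+1}\le9$, then*

$$u_{n+1}=B(u_n,\,2u_{n+1}-u_n)+e_n,\qquad \|e_n\|\le\frac{2\delta}3\|u_n\|^2\|u_{n+1}\| . \tag{2.6}$$

*Proof.* Write $u=u_n$ and $v=u_{n+1}$. By (2.4), $\|G''\|\le2\beta+\delta/3\le2$ on $U(0,1/2)$. The Banach lemma gives $\|G'(u)^{-1}\|\le(1-2\|u\|)^{-1}$, and the classical estimate (2.5) follows from

$$G'(u)v=G'(u)u-G(u)=\int_0^1t\,G''(tu)(u,u)\,dt. \tag{2.7}$$

The first equality in (2.7) is the identity in (2.6), with $e_n=T'(u)u-T(u)-T'(u)v$. By (2.4),

$$\|e_n\|\le\frac{2\delta}9\|u\|^3+\frac\delta3\|u\|^2\|v\|.$$

It remains to use $\|u\|<\frac12\le\frac32\|v\|$. □

The next theorem says that, in the range where convergence is in doubt, no operator continues two given errors with a larger third error than (2.3) prescribes.

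**Theorem 2.6.** *Let $F$ satisfy the $(\gamma_0,\gamma)$–condition at $x^\star$. If $(a_n,a_{n+1})\in\Omega$ and $a_{n+2}\le9$, then*

$$a_{n+2}\ge\Phi(a_n,a_{n+1}). \tag{2.8}$$

*Equality holds for $F=Q$, with $\gamma_0=1$ and $\gamma=0$.*

*Proof.* Write $u,v,w$ for $u_n,u_{n+1},u_{n+2}$ and $a,b,c$ for $a_n,a_{n+1},a_{n+2}$. Both Newton steps constrain the vector $B(v,v)$. Put

$$p=b\,B(v,v),\qquad \varepsilon=1-\|p\|^2\ge\delta,\qquad \xi=b\,\langle p,v\rangle .$$

We shall bound $\xi$ from below by the second step and from above by the first.

*The step from $v$ to $w$.* By (2.6),

$$w+\frac p{2b}=B\Big(v,\,2w-\frac v2\Big)+e_{n+1},\qquad \|e_{n+1}\|\le\frac\delta3\|v\|\,\|w\| .$$

Since $\|v\|<1/2$ and $\|w\|\ge1/3$, we have $\|w\|\le\|2w-v/2\|$. As $\beta+\delta/3\le1$, it follows that

$$\Big\|w+\frac p{2b}\Big\|\le\|v\|\,\Big\|2w-\frac v2\Big\| .$$

Squaring and multiplying by $b$ gives

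$$(b-4)\|w\|^2+\langle w,\,p+2v\rangle\le\frac{\varepsilon}{4b}.$$

Multiply by $2b(b-4)$, complete the square, and use $b\|p+2v\|^2=b(1-\varepsilon)+4\xi+4$. The result is

$$\frac{b(b-4)^2}{c}+b\,\|(b-4)w+p+2v\|^2\le b+4+4\xi-\frac{b+4}2\,\varepsilon . \tag{2.9}$$

*The step from $u$ to $v$.* We have $a\kappa=a^2-2a-b\ge6$. Define

$$\lambda=\frac{2q}{\kappa}=\frac{2b}{a\kappa}\in\Big(0,\frac b3\Big],\qquad m=\sqrt{1+\lambda},\qquad d=v-u,\qquad g=b\,\langle v,d\rangle .$$

Then $b\|d\|^2=2g+q-1$. By symmetry, $B(u,2v-u)=B(v,v)-B(d,d)$. Hence (2.6) yields

$$bv+\lambda p=b\,B(mv-d,\,mv+d)+b\,e_n .$$

The number $M=b\,\|mv-d\|\,\|mv+d\|$ satisfies

$$M^2=(\lambda+2g+q)^2-4(1+\lambda)g^2=\lambda^2+2\lambda(q+2g-2g^2)+q(4g+q).$$

Using $\beta^2+\delta=1$ and the Cauchy–Schwarz inequality, we obtain

$$\|bv+\lambda p\|^2\le\Big(\beta M+\frac{2\delta\sqrt b}{3a}\Big)^2\le M^2+\frac{4b\delta}{9a^2}=M^2+\frac{2\lambda\kappa\delta}{9a}\le M^2+\frac{\lambda\varepsilon}4 .$$

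The left side equals $b+2\lambda\xi+\lambda^2(1-\varepsilon)$. Also, $q(4g+q)-b=\frac12\lambda\kappa(4g-\kappa-2)$. Rearranging and multiplying by $2/\lambda$ therefore gives

$$\begin{aligned}4\xi&\le4q+8g-8g^2+\kappa(4g-\kappa-2)+\big(2\lambda+\tfrac12\big)\varepsilon\\ &=4q+2-\tfrac12\kappa^2-\tfrac12(4g-\kappa-2)^2+\big(2\lambda+\tfrac12\big)\varepsilon .\end{aligned}\tag{2.10}$$

Insert (2.10) into (2.9), and use (2.1) and $\lambda\le b/3$. We arrive at

$$\frac{b(b-4)^2}{c}+b\,\|(b-4)w+p+2v\|^2+\frac{(4g-\kappa-2)^2}2+\frac{9-b}6\,\varepsilon\le\frac{\Delta(a,b)}2 . \tag{2.11}$$

The first term on the left is positive and the others are nonnegative. Thus $\Delta(a,b)>0$ and (2.8) holds. The statement on equality is Lemma 2.2. □

Call $x_0\in U$ *exceptional* unless the sequence (1.2) is well defined, remains in $U$ and converges to $x^\star$. By (2.5), the errors decrease to zero once some $a_n$ exceeds $9$. So if $x_0$ is exceptional and $a_0,\dots,a_{n-1}>4$, then $x_n$ exists and $a_n\le9$. If also $a_n>4$, then $x_n$ is exceptional too. We use these facts without further mention.

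**Lemma 2.7.** *Let $x_0$ be exceptional.*

(a) *We have $a_0<7.759$. If $a_0\ge7.75$, then $5<a_1\le9$.*

(b) *Let $(t_0,t_1)\in[5,9]^2$ be a pair that does not fall. Suppose that $a_0\ge t_0$, and that either $a_1=t_1$ or $a_1\ge t_1\ge5.6$. Then the pair is trapped, and $a_n\ge t_n$ for all $n$.*

*Proof.* (a) We may assume $a_0\ge7.75$. By (2.5), $a_1\ge a_0(\sqrt{a_0}-2)^2>4$. Theorem 2.6 then gives $\Phi(a_0,a_1)\le a_2\le9$. By Lemma 2.1 this forces $a_1>5$ and $a_0<7.8$.

If $a_0\ge7.759$, the same two results give in turn

$$a_2>7.74,\qquad a_3\ge\Phi(5,7.74)>5.73,\qquad a_4\ge\Phi(7.74,5.73)>7.8 .$$

This contradicts the preceding paragraph, applied to the exceptional point $x_4$.

(b) Suppose that $a_j\ge t_j$ for $j\le n+1$ and that $t_{n+2}$ is defined. Then $a_0,\dots,a_{n+1}\in[5,9]$ and $a_{n+2}\le9$. For $n\ge1$ we also have $t_{n+1}>5.6$. Theorem 2.6 and Lemma 2.1(a) give

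$$t_{n+2}=\Phi(t_n,t_{n+1})\le\Phi(a_n,a_{n+1})\le a_{n+2}\le9 .$$

By induction the pair cannot rise. It is therefore trapped, and $a_n\ge t_n$ for all $n$. □

We come to the main result.

**Theorem 2.8.** *Let $\mathcal X$ be a real Hilbert space, and let $F$ satisfy the $(\gamma_0,\gamma)$–condition at $x^\star$. If*

$$\|x_0-x^\star\|<\frac{\rho}{\sqrt{\gamma_0^2+16\gamma^2}},$$

*then the sequence (1.2) is well defined, remains in $U$ and converges quadratically to $x^\star$, which is the only zero of $F$ in $U$. The constant $\rho$ satisfies*

$$0.3590<\rho<0.3591 .$$

*If $\dim\mathcal X\ge2$, there is a quadratic operator on $\mathcal X$, satisfying the $(\gamma_0,\gamma)$–condition for every $\gamma\ge0$, for which (1.2) fails to converge to $x^\star$ from a point at distance $\rho/\gamma_0$. In particular, for $\gamma=0$ and $\dim\mathcal X\ge2$ the radius $\rho/\gamma_0$ is the best possible.*

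*Proof.* Suppose that $x_0$ is exceptional and $a_0>\rho^{-2}$. By Lemma 2.3, $a_0>7.755$. By Lemma 2.7(a), $a_0<7.8$ and $5<a_1\le9$. Lemma 2.3(b) now shows that the pair $(a_0,a_1)$ rises, which contradicts Lemma 2.7(b). Hence $x_0$ is not exceptional.

The convergence is quadratic by (2.5). Uniqueness follows from $\|G(u)-u\|\le\|u\|^2$ on $U(0,1/2)$.

The map $Q$ satisfies the $(1,0)$–condition at $0$. Applying Lemma 2.7(a) to it gives $\rho\ge7.759^{-1/2}>0.3590$. The upper bound was proved in Lemma 2.3.

The Newton basin of $0$ for $Q$ is the union of the iterated preimages of $U(0,1/3)$, so it is open. Its complement therefore contains a point $z_0$ with $|z_0|=\rho$. Write $\mathcal X$ as an orthogonal sum $\mathbb C\oplus\mathcal X_1$, and take

$$F(z,y)=(z-\gamma_0\bar z^2,\ y),\qquad x^\star=0,\qquad x_0=(z_0/\gamma_0,\,0).$$

This proves the last assertion. □

The extremal example is essentially unique.

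**Theorem 2.9.** *Let $F$ satisfy the $(\gamma_0,0)$–condition at $x^\star$, and let $x_0$ be exceptional with $\|x_0-x^\star\|=\rho/\gamma_0$. Then all the $u_n$ are defined and lie in a two–dimensional subspace $\Pi$ of $\mathcal X$. Under a suitable linear isometry of $\Pi$ onto $\mathbb C$, the restriction of $G$ to $\Pi\cap U(0,1/2)$ becomes $Q$.*

*Proof.* As above, $a_0<7.8$ and $5<a_1\le9$. Every pair $(\alpha,a_1)$ with $a_0<\alpha\le7.8$ rises, by Lemma 2.3(b). By Lemma 2.3(a), the pair $(a_0,a_1)$ does not fall. By Lemma 2.7(b) it is trapped, and its sequence satisfies $t_n\le a_n$ for all $n$.

Suppose that $a_k>t_k$ for some $k\ge2$. Then $a_{k+1}>t_{k+1}$, by Theorem 2.6 and Lemma 2.1(a). For $\alpha$ slightly larger than $a_0$, the sequence $\{t'_n\}$ of $(\alpha,a_1)$ has $5.6<t'_k<a_k$ and $5.6<t'_{k+1}<a_{k+1}$. The pair $(t'_k,t'_{k+1})$ rises, contradicting Lemma 2.7(b) for the exceptional point $x_k$.

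Thus $a_n=t_n<9$ for all $n$, and equality holds in (2.8) at every step. In the notation of that proof, (2.11) gives

$$\|p\|=1,\qquad (b-4)w=-(p+2v),\qquad 4g=\kappa+2 . \tag{2.12}$$

Here $\delta=0$, so $v=B(u,2v-u)$ and $w=2B(v,w)-p/b$. Substituting the second relation of (2.12) into the latter equation gives $B(v,p)=v$. The third relation gives $b\|2v-u\|^2=4g+q=a$, that is, $\|u\|\,\|2v-u\|=\|v\|$.

Let $\hat v=v/\|v\|$, and define a self–adjoint contraction $S$ by $\langle Sh,k\rangle=\langle B(h,k),\hat v\rangle$. Then

$$\langle S\hat v,p\rangle=1,\qquad \langle Su,\,2v-u\rangle=\|u\|\,\|2v-u\| .$$

These are cases of equality in the Cauchy–Schwarz inequality. Hence $S\hat v=p$, and $S$ interchanges the directions of $u$ and $2v-u$. It follows that $p$ lies in the span of $u$ and $v$, and so does $w$, by (2.12). By induction, all iterates lie in $\Pi=\operatorname{span}\{u_0,u_1\}$.

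If $p=\pm\hat v$ at some step, the later iterates would be those of the scalar function $t\mp t^2$, started at a point with $|t|<1/2$. They would tend to $0$, which is impossible. Thus $\hat v$ and $p$ are independent at every step. In particular $\dim\Pi=2$, and $u_1,u_2$ span $\Pi$ by (2.12).

Identify $\Pi$ with $\mathbb C$. The map $B(\hat v,\cdot)$ interchanges the unit vectors $\hat v$ and $p$. It therefore acts on $\Pi$ as a reflection, which is conjugate linear. This holds for both $v=u_1$ and $v=u_2$. By bilinearity and symmetry, $B(h,k)=\tau\bar h\bar k$ on $\Pi$, and $|\tau|=\|p\|=1$. Rotating the coordinate by a cube root of $\tau$ makes $\tau=1$. □

A larger ball suffices if it contains two consecutive iterates, and in this case the constant is algebraic.

**Proposition 2.10.** *Let $F$ satisfy the $(\gamma_0,\gamma)$–condition at $x^\star$. If both $x_0$ and $x_1$ lie in $U\big(x^\star,1/(\sqrt7\,\Gamma)\big)$, then (1.2) converges to $x^\star$. For $\gamma=0$ and $\dim\mathcal X\ge2$, the constant $1/\sqrt7=0.3779\ldots$ is the best possible.*

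*Proof.* The function

$$\theta(t)=\frac{\Phi(t,t)}t=\frac{2(t-4)^2}{27-(t-4)^2}$$

is strictly increasing on $[7,9]$, and $\theta(7)=1$. Suppose that $x_0$ is exceptional, and put $\mu_k=\min\{a_{2k},a_{2k+1}\}$, so that $\mu_0>7$. Applying Theorem 2.6 and Lemma 2.1(a) twice at each stage, we obtain inductively

$$\mu_{k+1}\ge\Phi(\mu_k,\mu_k)\ge\theta(\mu_0)\,\mu_k .$$

This contradicts $\mu_k\le9$.

For sharpness, let $\omega=e^{2\pi i/3}$, and choose $z$ with $z^3=(2\omega-\bar\omega)/49$. Then $|z|=1/\sqrt7$ and $\omega z=(2\bar\omega-1)\bar z^2$, so the Newton step for $Q$ takes $z$ to $\omega z$. The same applies to $\omega z$ and $\omega^2z$. These three points form a cycle, which we embed in $\mathcal X$ as in Theorem 2.8. □

We now compare Theorem 2.8 with the known radii. The majorant theory of [5], [14] gives, under the two bounds of Definition 2.4, the positive root $r_M$ of

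$$3\gamma_0r+\sum_{k\ge3}(2k-1)(\gamma r)^{k-1}=1,$$

provided that the bounds hold on $U(x^\star,r_M)$. Thus $r_M\le1/(3\gamma_0)$.

Rheinboldt's radius [10] is $r_W=2/(3l)$. That of Argyros [2] is $r_A=2/(2l_0+l)$, where $l_0$ is the center–Lipschitz constant of $F'(x^\star)^{-1}F'$ at $x^\star$. If $2\gamma_0=\|F'(x^\star)^{-1}F''(x^\star)\|$, then $l\ge l_0\ge2\gamma_0$. Hence, whenever $\gamma\le\gamma_0/11$,

$$\max\{r_W,\,r_A,\,r_M\}\le\frac1{3\gamma_0}<\frac\rho\Gamma .$$

For $\gamma\ge\gamma_0$ the radius $r_M$ is larger than $\rho/\Gamma$. We have not optimized the factor $16$ in $\Gamma$, and we do not determine the exact radius for $\gamma>0$.

**Remark 2.11.** The map $Q$ is the gradient of $\frac12|z|^2-\frac13\operatorname{Re}z^3$, which is the Hénon–Heiles potential up to a rotation. The constant $\rho$ therefore remains exact for finding nondegenerate local minimizers of cubic polynomials in two or more variables. The convergence statements also apply to a complex Hilbert space, regarded as a real one. We do not claim that they are sharp for holomorphic operators.

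**Remark 2.12.** For $\gamma_0=\gamma$ one has $r_M=(5-\sqrt{17})/(4\gamma)$. We compare with this value because the larger radius $r_1=(5-\sqrt{13})/(6\gamma)$ of [1, Theorem 2.3] is not valid in general. Its derivation has the weight $1-t$ where (2.7) has $t$.

For a counterexample in the Euclidean plane, let

$$F(z)=z-\bar z^2-z^3-\bar z^4-z^5-\cdots\qquad(|z|<1),$$

for which $\gamma_0=\gamma=1$. On $[0,r_1]$ the Newton map is $t\mapsto-t^2/(1-4t+2t^2)$, and its value at $r_1$ is $-0.302\ldots$. So some $x_0\in(0,r_1)$ has $x_1=-s$, where $s=1-1/\sqrt2=0.292\ldots$. But $F'(-s)\,i=\big(2-(1-s)^{-2}\big)i=0$, and $x_2$ is not defined.

We close with three quadratic operators that have the same constants but different radii.

**Example 2.13.** In each case $x^\star=0$, $\gamma_0=1$, $\gamma=0$ and $l_0=l=2$, so that $r_W=r_A=r_M=1/3$.

(i) For $F(x)=x-x^2$ on $\mathbb R$, the true radius of convergence is $1/2$.

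(ii) For $F=Q$ on the Euclidean plane, it is $\rho=0.3590\ldots$.

(iii) Equip $\mathbb R^3$ with the $\ell_1$ norm and the standard basis $f_0,f_1,f_2$, with indices modulo $3$. Define a symmetric bilinear map of norm one by

$$B(f_j,f_j)=-f_{j+1},\qquad B(f_j,f_{j+1})=f_{j+1},$$

and let $F(x)=x-B(x,x)$. The points $x_j=f_j/3$ satisfy $x_{j+1}=B(x_j,2x_{j+1}-x_j)$, so they form a Newton cycle. The true radius is $1/3$. Thus Theorem 2.8 does not extend to arbitrary Banach spaces.
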